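\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Explicit Bayes-Optimal Fair Classifiers for Many Groups,\\
and the Disparity Measures That Admit Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automated decisions are often required to keep the acceptance rates of protected groups close to each other. For two groups, Zeng, Dobriban and Cheng found the most accurate such classifier explicitly, through one monotone equation in one unknown. They left approximate fairness for more groups open, and later descriptions involve an optimization problem whose dimension grows with the number of groups. We show that one monotone equation still suffices, for any number of groups, any distribution and any tolerance, whenever the disparity measure is \emph{submodular}. Examples are the largest pairwise gap and the Gini mean difference. We identify all optimal classifiers and their risk. We also prove a converse: among convex, homogeneous disparity measures, only the submodular ones admit a rule of this form. They are also exactly the measures for which the number of times an individual's optimal decision can change, as the tolerance varies, is bounded over all populations. With three or more groups, the largest pairwise gap is, up to scale, the only measure under which every decision changes at most once.
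\end{abstract}

\section{Introduction}

Lenders, employers and courts use classifiers whose acceptance rates can differ widely between protected groups. A common safeguard is to fix a measure of these differences and to require that it not exceed a tolerance $\delta$. The most accurate classifier that meets the requirement is called $\delta$-fair Bayes-optimal. It is the target of fair learning algorithms, and its dependence on $\delta$ shows who is affected when the requirement is tightened.

Corbett-Davies et al.\ \cite{CD17} and Menon and Williamson \cite{MW18} showed that optimal fair classifiers threshold the conditional probability of a positive label. Zeng, Dobriban and Cheng \cite[Theorem 4.2]{ZDC22} made the dependence on $\delta$ explicit for two groups with proportions $p_1,p_0$. Their thresholds are $1/2+t/(2p_1)$ and $1/2-t/(2p_0)$, where the scalar $t$ is the point at which an explicit monotone function crosses the tolerance. For $K>2$ groups they treat only $\delta=0$, because one does not know in advance which constraints bind. The case $\delta>0$ is posed as a problem in \cite[Remark D.2]{ZDC22} and again in \cite[Appendix B.2]{ZJCD24}.

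Implicit solutions have since been found. Xian, Yin and Zhao \cite{XYZ23} describe the optimum through a relaxed barycenter problem over the $K$ output distributions. The papers \cite{CKL24,XZ24,YHC25,ZL26} describe it through a vector of dual variables. These results apply to many settings, but they leave the thresholds to be found by a program whose dimension grows with $K$. They also do not say how the decisions move with $\delta$.

This paper determines how far the explicit two-group theorem extends. We rank individuals within their groups, and at each rank we choose which \emph{set of groups} to accept. For a submodular disparity measure, these choices can be made separately at every rank, with one scalar in common. There is then no need to identify the binding constraints.

Our contributions are the following.
\begin{itemize}
\item For every submodular disparity measure, every $K$, every $\delta\ge0$ and every distribution, we give an explicit optimal classifier, a necessary and sufficient condition for optimality, and the optimal risk (Theorem~\ref{thm:main}). The case $K=2$ recovers the classifier of \cite{ZDC22}. For the largest pairwise gap, both the classifier and the cost of fairness have closed forms (Corollary~\ref{cor:gap}).
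\item We prove that this class of measures cannot be enlarged (Theorem~\ref{thm:converse}). For every other convex, homogeneous measure there is no rank-by-rank rule, and tightening the tolerance can reverse the same individuals' decisions arbitrarily many times. For submodular measures the number of reversals is bounded. For $K\ge3$ it is at most one only for multiples of the largest pairwise gap.
\item Two popular measures, which compare each group with the overall acceptance rate, are not submodular when $K\ge3$. One is the many-group measure of \cite{ZDC22}. We solve both with one additional scalar (Proposition~\ref{prop:mean}).
\end{itemize}

\section{Related Literature}

Fairness can be imposed on the training data, on the training objective, or on the output of a fitted model. Our results belong to the last approach, post-processing. The general frameworks \cite{CKL24,XZ24,YHC25,ZL26} between them also cover multi-class labels, equalized odds and classifiers that do not observe the group. We consider a binary label and an observed group, as in \cite{ZDC22}. Methods that let the tolerance be changed after training \cite{SF26} give a practical reason to study the whole path of optimal classifiers.

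Comparing individuals of equal within-group rank is a known idea. It solves fair regression under exact parity \cite{CDHOP20,LLR20}, and Gaucher, Schreuder and Chzhen \cite{GSC23} derived from it the case $\delta=0$ of the classifier in Corollary~\ref{cor:gap}. For approximate parity in regression, Wang, Zhang and Wong \cite{WZW26} obtain closed forms for two groups, and a clipping rule for many groups under a $W_\infty$ constraint. Our disparity measures are the deviation measures of \cite{RUZ06}, which Williamson and Menon \cite{WM19} applied to the risks of protected groups.

The main tool for Theorem~\ref{thm:main} is also classical. Separable convex problems penalized by a Lov\'asz extension \cite{Lov83} decompose into one set problem for each level \cite{Hoc01,CD09,Bac11,Bac13}, and the solutions are nested by an argument of Topkis \cite{Top78}. We combine this tool with the Neyman--Pearson reduction of \cite{ZDC22}, and we treat the hard constraint and the ties. The exponential example in Theorem~\ref{thm:converse} is a version of the known exponential lower bound for parametric minimum cuts \cite{Car83}. To our knowledge, the characterizations in parts (1) and (3) of that theorem are new.

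\section{Preliminaries and Notation}

An individual has features $X\in\X$, a group $A\in\A=\{1,\dots,K\}$ with $K\ge2$, and a label $Y\in\{0,1\}$. The proportions $p_a=P(A=a)>0$ are fixed. A \emph{population} is any law of $(X,A,Y)$, on any feature space, with these proportions. Write $P_a,\E_a$ for probability and expectation given $A=a$, and let $\eta_a(x)=P(Y=1\mid X=x,A=a)$. A population is \emph{regular} if $\eta_a(X)$ has no atoms under $P_a$, for every $a$.

A classifier is a measurable map $f:\X\times\A\to[0,1]$, which gives the probability of the prediction $\widehat Y_f=1$ (acceptance). Its risk is $R(f)=P(\widehat Y_f\ne Y)$. Its vector of acceptance rates $r(f)$ has entries $r_a(f)=\E_a f(X,a)$.

\begin{definition}[Disparity measure]
A disparity measure is a convex function $D:\R^K\to[0,\infty)$ that vanishes only on constant vectors and satisfies $D(sr+c\one)=sD(r)$ for all $s\ge0$, $c\in\R$. A classifier is \emph{$\delta$-fair Bayes-optimal} if it minimizes $R(f)$ subject to $D(r(f))\le\delta$.
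\end{definition}

Let $F$ be a real function on the subsets of $\A$ with $F(\emptyset)=F(\A)=0$. Its Lov\'asz extension is
\[
L_F(r)=\int_{\R}F(\{a:r_a>u\})\,du .
\]
Lov\'asz \cite{Lov83} proved that $L_F$ is convex if and only if $F$ is submodular, that is, $F(S\cup T)+F(S\cap T)\le F(S)+F(T)$ for all $S,T$.

\begin{definition}[Submodular disparity measure]
A disparity measure $D$ is submodular if $D=L_F$, where $F(S)=D(\one_S)$ and $\one_S$ is the indicator vector of $S$.
\end{definition}

Table~\ref{tab:measures} lists examples. There, and below, $p(S)=\sum_{a\in S}p_a$ and $\bar r=\sum_ap_ar_a$. When $K=2$, every disparity measure is submodular.

\begin{table}[h]
\centering
\caption{Submodular disparity measures. The weights $w_{ab}=w_{ba}$ are nonnegative, and the positive ones form a connected graph.}
\label{tab:measures}
\smallskip
\begin{tabular}{lll}
\toprule
Measure & $D(r)$ & $F(S)$ for $\emptyset\ne S\ne\A$\\
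\midrule
Largest pairwise gap & $\max_ar_a-\min_ar_a$ & $1$\\
Weighted pairwise gaps & $\sum_{a<b}w_{ab}|r_a-r_b|$ & $\sum_{a\in S,b\notin S}w_{ab}$\\
Gini mean difference & $\sum_{a,b}p_ap_b|r_a-r_b|$ & $2p(S)(1-p(S))$\\
Deviation from the median & $\min_c\sum_ap_a|r_a-c|$ & $\min\{p(S),1-p(S)\}$\\
Shortfall of the lowest group & $\bar r-\min_ar_a$ & $p(S)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Ranks and gains.} For $u\in(0,1)$ and $r\in[0,1]^K$, let
\[
Q_a(u)=\inf\{t:P_a(\eta_a(X)>t)\le u\},\qquad g_a(u)=p_a(2Q_a(u)-1),\qquad G(r)=\sum_a\int_0^{r_a}g_a(u)\,du .
\]
Each \emph{gain function} $g_a$ is non-increasing, so $G$ is concave. The \emph{rank} of an individual $(x,a)$ is
\[
U=P_a(\eta_a(X)>\eta_a(x))+U_0\,P_a(\eta_a(X)=\eta_a(x)),
\]
where $U_0$ is an independent uniform variable on $(0,1)$. Thus high scores have small ranks. Given $A=a$, the rank $U$ is uniform and $\eta_a(X)=Q_a(U)$ almost surely \cite{Rus09}.

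The classifier $f_r(x,a)=P(U<r_a\mid X=x,A=a)$ has acceptance rates $r$. If $r_a\in\{0,1\}$, it is constant on group $a$. Otherwise, almost surely,
\begin{equation}\label{eq:fr}
f_r(x,a)=I(\eta_a(x)>Q_a(r_a))+\frac{r_a-P_a(\eta_a(X)>Q_a(r_a))}{P_a(\eta_a(X)=Q_a(r_a))}\,I(\eta_a(x)=Q_a(r_a)),
\end{equation}
with $0/0=0$. We call $f$ a \emph{group-wise thresholding rule} if there are $T_a\in\R$ such that, $P_a$-almost surely, $f(\cdot,a)=1$ on $\{\eta_a>T_a\}$ and $f(\cdot,a)=0$ on $\{\eta_a<T_a\}$. The Lebesgue measure of a set $E\subseteq(0,1)$ is written $|E|$.

\section{Fair Bayes-Optimal Classifiers}

Without a constraint, it is optimal to accept when $\eta_a(x)>1/2$. In terms of ranks, the set of groups accepted at rank $u$ maximizes $\sum_{a\in S}g_a(u)$. We show that a submodular constraint changes this rule only by charging a price $\lambda F(S)$ for the set $S$.

\subsection{The explicit form}

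Let $D=L_F$ be a submodular disparity measure. For $\lambda\ge0$, put
\[
J_\lambda(S,u)=\sum_{a\in S}g_a(u)-\lambda F(S),\qquad J^\star_\lambda(u)=\max_{S\subseteq\A}J_\lambda(S,u),
\]
and let $\M_\lambda(u)$ be the family of maximizers. Among the maximizers with the least value of $F$, let $S^+_\lambda(u)$ be the smallest under inclusion. For $\lambda>0$, define $S^-_\lambda(u)$ in the same way with the greatest value of $F$, and set $S^-_0=S^+_0$. These sets exist by Lemma~\ref{lem:limits}. Define
\[
\rho^\pm_a(\lambda)=|\{u:a\in S^\pm_\lambda(u)\}|,\qquad d^\pm(\lambda)=\int_0^1F(S^\pm_\lambda(u))\,du .
\]
The same lemma shows that $d^+$ is non-increasing, right-continuous and eventually zero. So for every $\delta\ge0$ we may define
\begin{equation}\label{eq:lambda}
\lambda_\delta=\min\{\lambda\ge0:d^+(\lambda)\le\delta\},\qquad
\theta_\delta=\frac{\delta-d^+(\lambda_\delta)}{d^-(\lambda_\delta)-d^+(\lambda_\delta)},
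\end{equation}
with $\theta_\delta=0$ if the denominator vanishes.

\begin{theorem}\label{thm:main}
Let $D$ be a submodular disparity measure. The following hold for every population and every $\delta\ge0$.
\begin{enumerate}
\item[(1)] We have $\theta_\delta\in[0,1]$, and the classifier $f_{r^\star}$ is $\delta$-fair Bayes-optimal, where
\[
r^\star=(1-\theta_\delta)\rho^+(\lambda_\delta)+\theta_\delta\,\rho^-(\lambda_\delta).
\]
\item[(2)] A classifier $f$ is $\delta$-fair Bayes-optimal if and only if
\begin{enumerate}
\item[(a)] it is a group-wise thresholding rule;
\item[(b)] $\{a:r_a(f)>u\}\in\M_{\lambda_\delta}(u)$ for almost every $u\in(0,1)$; and
\item[(c)] $D(r(f))\le\delta$, with equality if $\lambda_\delta>0$.
\end{enumerate}
\item[(3)] The optimal risk is $P(Y=1)-\lambda_\delta\delta-\int_0^1J^\star_{\lambda_\delta}(u)\,du$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:regular}
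For a regular population, the optimal classifier is almost surely unique and needs no randomization. It accepts an individual exactly when $A\in S^+_{\lambda_\delta}(U)$.
\end{remark}

For the largest pairwise gap, the maximization over $S$ can be done by hand. Let
\[
g^+(u)=\sum_a\max\{g_a(u),0\},\qquad g^-(u)=\sum_a\max\{-g_a(u),0\},\qquad q(u)=\min\{g^+(u),g^-(u)\}.
\]
The number $q(u)$ is the accuracy lost by giving all groups the same decision at rank $u$.

\begin{corollary}\label{cor:gap}
Let $D(r)=\max_ar_a-\min_ar_a$ and $\delta\in[0,1]$. For every population,
\[
\lambda_\delta=\min\{\lambda\ge0:|\{q>\lambda\}|\le\delta\},
\]
and the optimal risk exceeds the unconstrained Bayes risk by exactly
\[
\min\Big\{\int_Eq(u)\,du:\ E\subseteq(0,1),\ |E|=1-\delta\Big\}.
\]
For a regular population, the optimal prediction is
\[
\widehat Y=\begin{cases}
I(\eta_A(X)>1/2),& q(U)>\lambda_\delta,\\
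I\big(\sum_bp_bQ_b(U)>1/2\big),& q(U)\le\lambda_\delta.
\end{cases}
\]
\end{corollary}

The tolerance is thus a budget of ranks. It is spent on the ranks where a common decision is most costly, and those ranks keep their unconstrained decisions.

\begin{remark}[Two groups]
Take a regular population with groups labeled $1$ and $0$, and suppose that the unconstrained Bayes classifier has $r_1-r_0>\delta>0$. Then $q(u)>\lambda$ means that $g_1(u)>\lambda$ and $g_0(u)<-\lambda$. Hence $|\{q>\lambda\}|$ is the positive part of
\[
P_1\Big(\eta_1(X)>\frac12+\frac{\lambda}{2p_1}\Big)-P_0\Big(\eta_0(X)>\frac12-\frac{\lambda}{2p_0}\Big).
\]
So $\lambda_\delta$ is the scalar $t^\star_{D,\delta}$ of \cite[Theorem 4.2]{ZDC22}, and the two classifiers agree.
\end{remark}

\subsection{The measures that admit this form}

The two-group solution has two notable properties. First, given the multiplier, the decision at a rank depends only on the gains at that rank. Second, the thresholds move monotonically with $\delta$, so each decision changes at most once. We now ask which disparity measures keep these properties. For any $D$ and any regular population, the $\delta$-fair Bayes-optimal classifier $f^\star_\delta$ is almost surely unique and takes values in $\{0,1\}$ (Lemma~\ref{lem:np}).

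\begin{definition}[Rank-wise rule]
A disparity measure $D$ \emph{admits a rank-wise rule} if there is a map $\Gamma$ from $(0,\infty)\times\R^K$ to the subsets of $\A$ with the following property. For every regular population and every $\lambda>0$, accepting exactly when $A\in\Gamma(\lambda,g_1(U),\dots,g_K(U))$ minimizes $R(f)+\lambda D(r(f))$.
\end{definition}

\begin{definition}[Reversal number]
Let $N(D)$ be the supremum of the integers $m$ for which some regular population and some tolerances $0\le\delta_0<\dots<\delta_m$ satisfy
\[
P\big(f^\star_{\delta_{i-1}}(X,A)\ne f^\star_{\delta_i}(X,A)\text{ for all }i=1,\dots,m\big)>0 .
\]
\end{definition}

\begin{theorem}\label{thm:converse}
Let $D$ be any disparity measure.
\begin{enumerate}
\item[(1)] The following are equivalent: (i) $D$ is submodular; (ii) $D$ admits a rank-wise rule; (iii) $N(D)<\infty$.
\item[(2)] If $D=L_F$, then $N(D)$ is at most the number of distinct positive values of $F$, and hence at most $2^K-2$. For every $K\ge3$, some weighted sum of pairwise gaps has $N(D)\ge2^{\lfloor(K-1)/2\rfloor}-1$.
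\item[(3)] For $K\ge3$, we have $N(D)\le1$ if and only if $D$ is a positive multiple of the largest pairwise gap.
\end{enumerate}
\end{theorem}

We make three comments. First, part (1) shows that the hypothesis of Theorem~\ref{thm:main} is necessary for a solution of that form. Second, the reversals counted by $N(D)$ are not caused by ties or by estimation. They occur for the unique population optimum, and their worst-case number is decided by the choice of measure. Third, for $K\ge3$ the measures
\begin{equation}\label{eq:mean}
D_1(r)=\sum_a|r_a-\bar r|,\qquad D_\infty(r)=\max_a|r_a-\bar r|,
\end{equation}
used in \cite{ZDC22} and \cite{YHC25} respectively, have $N(D)=\infty$ (Appendix~\ref{app:mean}). This is so even though $D_\infty$ is always within a factor of two of the largest pairwise gap.

\section{Computing the Group-wise Thresholds}

Theorem~\ref{thm:main} allows atoms, so it applies to the empirical distribution of fitted scores. We describe the resulting procedure for the largest pairwise gap. Suppose that there are $n$ observations, of which $n_a\ge1$ are in group $a$.

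\textbf{Step 1.} Fit scores $\widehat\eta_a$ with values in $[0,1]$ and sort them within each group. The points $i/n_a$ cut $(0,1)$ into at most $n$ intervals, on each of which all empirical gains are constant. The gains have fewer than $n$ jumps in total, so one pass computes $g^+$, $g^-$ and $q$ on every interval.

\textbf{Step 2.} Sort the intervals by $q$. By Corollary~\ref{cor:gap}, cumulative sums give $\lambda_\delta$ and the optimal risk for all $\delta$. For a chosen $\delta$, compute $\rho^\pm(\lambda_\delta)$ from \eqref{eq:gapsets} below, and return the classifier \eqref{eq:fr} with $r=r^\star$.

Once the scores are fitted, the entire tradeoff curve takes $O(n\log n)$ operations, whatever the number of groups. The output is exactly optimal for the empirical problem with $\widehat\eta$ in place of $\eta$. We do not analyze its sampling error.

\section{An Example}

Take three groups of equal size, with $\eta_a(X)$ uniform on $[b_a/2,(1+b_a)/2]$ and $b=(0.2,0.3,0.7)$. Then $g_a(u)=(b_a-u)/3$, and the risk of $f_r$ exceeds the Bayes risk by $\sum_a(r_a-b_a)^2/6$. Table~\ref{tab:example} gives exact values from Corollary~\ref{cor:gap}. The middle group keeps its unconstrained rate until $\delta=0.3$ and then moves with the lowest group. Equation~\eqref{eq:lambda} covers both regimes, although different pairwise constraints bind in them.

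\begin{table}[h]
\centering
\caption{Optimal classifiers for three groups under the largest pairwise gap.}
\label{tab:example}
\smallskip
\begin{tabular}{cccc}
\toprule
$\delta$ & $\lambda_\delta$ & Acceptance rates & Excess over the Bayes risk\\
\midrule
$0.50$ & $0$ & $(0.20,0.30,0.70)$ & $0$\\
$0.30$ & $1/30$ & $(0.30,0.30,0.60)$ & $1/300$\\
$0.15$ & $1/15$ & $(0.35,0.35,0.50)$ & $13/1200$\\
$0$ & $1/10$ & $(0.40,0.40,0.40)$ & $7/300$\\
\bottomrule
\end{tabular}
\end{table}

\section{Summary and Discussion}

The explicit fair Bayes-optimal classifier for two groups extends to any number of groups, as a rank-wise rule with one scalar, exactly for the submodular disparity measures. These are also the measures under which optimal decisions change a bounded number of times with the tolerance. With three or more groups, a decision maker who needs every change to be final as the tolerance shrinks, in every population, must use the largest pairwise gap.

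Appendix~\ref{app:other} carries Theorem~\ref{thm:main} over to cost-sensitive risk, equality of opportunity and predictive equality. Our arguments require each group to be summarized by one rate. They do not cover equalized odds, multi-class labels or unobserved groups, and we leave the corresponding characterizations open.

\newpage
\appendix

\noindent{\bf Additional notation.} A \emph{chamber} is a set $\{r\in\R^K:r_{\sigma(1)}>\dots>r_{\sigma(K)}\}$, where $\sigma$ is a permutation. On its closure,
\[
r=r_{\sigma(K)}\one+\sum_{k<K}(r_{\sigma(k)}-r_{\sigma(k+1)})\one_{\{\sigma(1),\dots,\sigma(k)\}}.
\]
It follows that a continuous function that vanishes on constant vectors is a Lov\'asz extension if and only if it is linear on every chamber.

\section{The Neyman--Pearson Reduction and Level Sets}

The first two lemmas are standard; see \cite{ZDC22} and \cite{Top78,Bac13}. We prove them because we need the cases of equality.

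\begin{lemma}\label{lem:np}
If $r=r(f)$, then $R(f)\ge R(f_r)=P(Y=1)-G(r)$, with equality if and only if $f$ is a group-wise thresholding rule.

For a regular population and any disparity measure, the $\delta$-fair Bayes-optimal classifier is almost surely $I(U<r_A)$, where $r$ is the unique maximizer of $G$ on $\{r\in[0,1]^K:D(r)\le\delta\}$. Likewise, for $\lambda\ge0$, the minimizer of $R(f)+\lambda D(r(f))$ is almost surely $I(U<r_A)$, where $r$ is the unique maximizer of $G-\lambda D$ on $[0,1]^K$.
\end{lemma}

\begin{proof}
We have $R(f)=P(Y=1)-\sum_ap_a\E_a[f(2\eta_a-1)]$. Since $U$ is uniform and $\eta_a(X)=Q_a(U)$ under $P_a$, this gives the formula for $R(f_r)$. Let $\tilde f$ be any group-wise thresholding rule with rates $r$ and thresholds $T_a$. Then
\[
R(f)-R(\tilde f)=2\sum_ap_a\E_a[(\tilde f-f)(\eta_a-T_a)]\ge0 .
\]
The integrands are nonnegative, so equality forces $f=\tilde f$ almost surely outside $\{\eta_a=T_a\}$. Taking $\tilde f=f_r$ proves the inequality and the ``only if'' claim. If $f$ is itself a thresholding rule, exchanging the roles of $f$ and $f_r$ gives equality.

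In a regular population, $U$ is a function of $(X,A)$ and the sets $\{\eta_a=T_a\}$ are null. Also, each $Q_a$ is strictly decreasing, so $G$ is strictly concave. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:level}
Let $F$ be submodular, not necessarily nonnegative, with $F(\emptyset)=F(\A)=0$, and let $\lambda\ge0$. Then $\M_\lambda(u)$ has a smallest member $S_\lambda(u)$, and $S_\lambda(u')\subseteq S_\lambda(u)$ for $u\le u'$. The maximum of $G-\lambda L_F$ on $[0,1]^K$ is $\int_0^1J^\star_\lambda$. It is attained at $r$ if and only if $\{a:r_a>u\}\in\M_\lambda(u)$ for almost every $u$.
\end{lemma}

\begin{proof}
Let $u\le u'$, $S\in\M_\lambda(u)$ and $T\in\M_\lambda(u')$. By submodularity,
\[
J_\lambda(S\cup T,u)+J_\lambda(S\cap T,u')-J_\lambda(S,u)-J_\lambda(T,u')\ge\sum_{a\in T\setminus S}(g_a(u)-g_a(u'))\ge0 .
\]
Hence $S\cap T\in\M_\lambda(u')$. For $u=u'$ this gives a smallest member, and for $u<u'$ it gives the inclusion. Next, for $r\in[0,1]^K$,
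\begin{equation}\label{eq:layer}
G(r)-\lambda L_F(r)=\int_0^1J_\lambda(\{a:r_a>u\},u)\,du\le\int_0^1J^\star_\lambda(u)\,du .
\end{equation}
Equality holds exactly under the stated condition. Because the sets $S_\lambda(u)$ are nested, the vector $r_a=|\{u:a\in S_\lambda(u)\}|$ has $\{a:r_a>u\}=S_\lambda(u)$ for all but finitely many $u$. So equality is attained.
\end{proof}

\begin{lemma}\label{lem:limits}
Let $D=L_F$ be a submodular disparity measure. The sets $S^\pm_\lambda(u)$ exist. The vectors $\rho^\pm(\lambda)$ maximize $G-\lambda D$ on $[0,1]^K$, their level sets $\{a:\rho_a^\pm(\lambda)>u\}$ equal $S^\pm_\lambda(u)$ for almost every $u$, and $D(\rho^\pm(\lambda))=d^\pm(\lambda)$. The map $\lambda\mapsto F(S^+_\lambda(u))$ is non-increasing. The function $d^+$ is non-increasing, right-continuous and eventually zero, and its left limit at $\lambda>0$ is $d^-(\lambda)$.
\end{lemma}

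\begin{proof}
Fix $u$. The function $\lambda\mapsto J^\star_\lambda(u)$ is the maximum of finitely many affine functions with slopes $-F(S)$. So, for $\lambda'$ slightly above $\lambda$, the family $\M_{\lambda'}(u)$ consists of the members of $\M_\lambda(u)$ with least $F$. For $\lambda'$ slightly below $\lambda>0$, it consists of those with greatest $F$. By Lemma~\ref{lem:level}, the sets $S^\pm_\lambda(u)$ therefore exist, and they equal $S_{\lambda'}(u)=S^+_{\lambda'}(u)$ for all $\lambda'$ close to $\lambda$ on the corresponding side.

Given $u<u'$, one $\lambda'$ serves for both, so $S^\pm_\lambda(u')\subseteq S^\pm_\lambda(u)$. This identifies the level sets of $\rho^\pm(\lambda)$. The other claims about $\rho^\pm(\lambda)$ follow from Lemma~\ref{lem:level} and the definition of $L_F$.

The number $-F(S^+_\lambda(u))$ is the right derivative of the convex function $\lambda\mapsto J^\star_\lambda(u)$, which gives the monotonicity. The one-sided limits of $d^+$ follow by dominated convergence. Finally, $\sum_{a\in S}g_a(u)\le1$. Once $\lambda F(S)>1$ for all $S\notin\{\emptyset,\A\}$, each such $S$ is worse than $\emptyset$, and so $d^+(\lambda)=0$.
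\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be any classifier and $r=r(f)$. For any $\lambda\ge0$, Lemma~\ref{lem:np} and \eqref{eq:layer} give
\begin{equation}\label{eq:identity}
\begin{split}
R(f)-\Big[P(Y=1)-\lambda\delta-\int_0^1J^\star_\lambda\Big]
={}&[R(f)-R(f_r)]+\int_0^1\big[J^\star_\lambda(u)-J_\lambda(\{a:r_a>u\},u)\big]du\\
&+\lambda[\delta-L_F(r)] .
\end{split}
\end{equation}
Take $\lambda=\lambda_\delta$. If $D(r)\le\delta$, the three terms on the right are nonnegative, and they vanish exactly under (a), (b) and (c), respectively. All three parts of the theorem therefore follow once we show that $\theta_\delta\in[0,1]$ and that $f_{r^\star}$ satisfies (a)--(c). Condition (a) holds by \eqref{eq:fr}.

If $\lambda=0$, then $\theta_\delta=0$ and $r^\star=\rho^+(0)$. Lemma~\ref{lem:limits} gives (b), and also $D(r^\star)=d^+(0)\le\delta$.

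If $\lambda>0$, then $d^+(\lambda')>\delta$ for all $\lambda'<\lambda$. Hence $d^+(\lambda)\le\delta\le d^-(\lambda)$ and $\theta_\delta\in[0,1]$. Both $\rho^+(\lambda)$ and $\rho^-(\lambda)$ maximize the concave function $G-\lambda D$, so every point of the segment between them does. Lemma~\ref{lem:level} now gives (b). On this segment, the concave functions $G$ and $-\lambda D$ have a constant sum, so both are affine. Thus
\[
D(r^\star)=(1-\theta_\delta)d^+(\lambda)+\theta_\delta d^-(\lambda)=\delta,
\]
which is (c).
\end{proof}

In a regular population, $G-\lambda D$ has a unique maximizer. Hence $r^\star=\rho^+(\lambda_\delta)$, and Remark~\ref{rem:regular} follows from Lemmas~\ref{lem:np} and~\ref{lem:limits}.

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Fix $u$ and omit it from the notation. The better of $\emptyset$ and $\A$ has value $\max\{0,g^+-g^-\}=g^+-q$. Any other set has value at most $g^+-\lambda$. If $q>0$, the smallest set attaining this bound is $\{a:g_a>0\}$, which is neither $\emptyset$ nor $\A$. Therefore $J^\star_\lambda=g^+-\min\{q,\lambda\}$, and
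\begin{equation}\label{eq:gapsets}
S^+_\lambda=\begin{cases}
\{a:g_a>0\},& q>\lambda,\\
\A,& q\le\lambda\text{ and }g^+>g^-,\\
\emptyset,& q\le\lambda\text{ and }g^+\le g^-.
\end{cases}
\end{equation}
For $\lambda>0$, the same formula gives $S^-_\lambda$ after the case $q=\lambda$ is moved to the first line. Thus $d^+(\lambda)=|\{q>\lambda\}|$. The formula for $\widehat Y$ follows from Remark~\ref{rem:regular}, since $g^+-g^-=2\sum_bp_bQ_b-1$.

The Bayes risk is $P(Y=1)-\int_0^1g^+$. With $\lambda=\lambda_\delta$, Theorem~\ref{thm:main}(3) shows that the excess risk is $\int_0^1\min\{q,\lambda\}-\lambda\delta$. This is at most $\int_Eq$ whenever $|E|=1-\delta$, with equality if $q\le\lambda$ on $E$ and $q\ge\lambda$ outside $E$. Such a set exists because $|\{q>\lambda\}|\le\delta\le|\{q\ge\lambda\}|$.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}

We will need to construct populations with prescribed gains. Any strictly decreasing, right-continuous functions $g_a:(0,1)\to[-p_a,p_a]$ are the gain functions of a regular population. Indeed, take $X$ uniform on $(0,1)$ in every group, and set
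\begin{equation}\label{eq:realize}
\eta_a(x)=\frac12+\frac{g_a(x)}{2p_a}.
\end{equation}
In particular, let $H(r)=\sum_aH_a(r_a)$, where each $H_a:\R\to\R$ is strictly concave. Taking $g_a$ to be $\kappa$ times the right derivative of $H_a$, with $\kappa>0$ small, gives a regular population with $G=\kappa(H-H(0))$.

\subsection{Submodularity implies (ii), (iii) and the upper bound}

Let $\Gamma(\lambda,\gamma)$ be the smallest maximizer of $\sum_{a\in S}\gamma_a-\lambda F(S)$. By Lemmas~\ref{lem:np} and~\ref{lem:level}, this is a rank-wise rule.

By Remark~\ref{rem:regular}, $f^\star_\delta=I(A\in S^+_{\lambda_\delta}(U))$ almost surely, and $\lambda_\delta$ is non-increasing in $\delta$. Fix $u$. The set $S^+_\lambda(u)$ is determined by its value of $F$: among all sets with that value, it is the smallest maximizer of $\sum_{a\in S}g_a(u)$. This value is monotone in $\lambda$ by Lemma~\ref{lem:limits}. So the number of changes of $S^+_\lambda(u)$ is less than the number of distinct values of $F$, one of which is zero. This proves the upper bound in part (2), and with it (iii).

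\subsection{A rank-wise rule implies submodularity}

Let $\Gamma$ be a rank-wise rule. Fix a chamber, a point $r\in(0,1)^K$ in it, and a subgradient $y$ of $D$ at $r$. Since $D$ is constant in the direction $\one$, we have $y\cdot\one=0$. For small $\kappa>0$, consider the population \eqref{eq:realize} with $g_a(u)=\kappa(y_a+r_a-u)$. As $\nabla G(r)=\kappa y$, the point $r$ maximizes $G-\kappa D$. By Lemma~\ref{lem:np},
\[
\Gamma(\kappa,g(u))=\{a:r_a>u\}\quad\text{for almost every }u .
\]

Let $\tilde r\in(0,1)^K$ be any point of the same chamber. There is an increasing, piecewise linear bijection $\varphi$ of $[0,1]$ with $\varphi(\tilde r_a)=r_a$ for all $a$. Consider the population with gains $\tilde g=g\circ\varphi$, and let $\widetilde G$ be its function $G$. Since $\varphi^{-1}$ preserves null sets, $\Gamma(\kappa,\tilde g(u))=\{a:\tilde r_a>u\}$ for almost every $u$. Hence $\tilde r$ maximizes $\widetilde G-\kappa D$ on $[0,1]^K$.

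The derivative of $s\mapsto\widetilde G(s\tilde r)-\kappa sD(\tilde r)$ therefore vanishes at $s=1$. As $\nabla\widetilde G(\tilde r)=\kappa y$, we get $D(\tilde r)=y\cdot\tilde r$. Scaling and adding constants extends this identity to the whole chamber. So $D$ is linear on every chamber, and hence submodular.

\subsection{Finitely many reversals imply submodularity}

We first show that a measure that is not submodular has a cone of linearity of one of two special types. We then make the optimal rates oscillate near that cone.

\begin{lemma}\label{lem:cone}
Suppose that the disparity measure $D$ is not submodular. Then there is $y\in\R^K$ with $y\cdot r\le D(r)$ for all $r$, such that $C=\{r:y\cdot r=D(r)\}$ has one of the following forms:
\begin{enumerate}
\item[(I)] $C=\R\one+\R_+z$, where the entries of $z$ take at least three distinct values;
\item[(II)] $C=\R\one+\R_+\one_S+\R_+\one_T$, where $S\cap T$, $S\setminus T$, $T\setminus S$ and $\A\setminus(S\cup T)$ are all nonempty.
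\end{enumerate}
\end{lemma}

\begin{proof}
The set $B=\{z\in\one^\perp:D(z)\le1\}$ is compact and convex, and it is a neighborhood of $0$ in $\one^\perp$. Each nonempty proper exposed face of $B$ is $Z=\{z\in B:y\cdot z=1\}$ for some $y\in\one^\perp$ with $y\cdot z\le1$ on $B$. For this $y$, we have $y\cdot r\le D(r)$ on $\R^K$, with equality exactly on $\R\one+\R_+Z$. Call these sets, together with $\R\one$, the \emph{cones} of $D$.

If some exposed point of $B$ takes at least three values, then (I) holds. Assume that none does. Only finitely many boundary points of $B$ take two values, and a compact convex set is the closed convex hull of its exposed points \cite[Section 18]{Roc70}. So $B$ is a polytope whose vertices take two values. Every face of a cone of $D$ is then a cone of $D$.

For a partition $\pi$ of $\A$, let $V(\pi)$ be the space of vectors that are constant on each block. We call it a \emph{partition space}; its dimension is the number of blocks. Suppose that every cone spans a partition space. The cones of dimension $K$ cover $\R^K$, and their facets then lie in hyperplanes $\{r_a=r_b\}$. A chamber is connected and avoids these hyperplanes, so it lies in a single cone, on which $D$ is linear. This contradicts the hypothesis.

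So some cone $C=\R\one+\R_+Z$ does not span a partition space. Choose one of least dimension $n$. The vertices of $B$ take two values, so $n\ge3$. Take two facets of $C$ that meet in a face of dimension $n-2$. By minimality, the facets span partition spaces $V(\pi_1)\ne V(\pi_2)$, and the common face spans a partition space $V(\pi)$. Each of $\pi_1,\pi_2$ is obtained by splitting one of the $n-2$ blocks of $\pi$ in two. If $\pi_3$ is their common refinement, then
\[
\operatorname{span}C=V(\pi_1)+V(\pi_2)\subseteq V(\pi_3).
\]
The inclusion is strict, so $\pi_3$ has more than $n$ blocks. This is possible only if $\pi_1$ and $\pi_2$ split the same block, and together cut it into four nonempty pieces. Name the pieces $B_{11},B_{10},B_{01},B_{00}$, so that $\pi_1$ separates them by the first index and $\pi_2$ by the second. Write $r_{ij}$ for the value of $r$ on $B_{ij}$. Every $r\in\operatorname{span}C$ satisfies
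\begin{equation}\label{eq:square}
r_{11}+r_{00}=r_{10}+r_{01}.
\end{equation}

Now let $V(\pi')$ be the span of any facet of $C$. The blocks of $\pi'$ are unions of blocks of $\pi_3$. The indicator of the block containing $B_{11}$ satisfies \eqref{eq:square}, so this block contains $B_{10}$ or $B_{01}$. In the first case, $r_{11}=r_{10}$ on $V(\pi')$, and then $r_{00}=r_{01}$ by \eqref{eq:square}. Thus $V(\pi')\subseteq V(\pi_1)$, and the two spaces are equal because their dimensions agree. In the second case, $V(\pi')=V(\pi_2)$ in the same way.

Therefore $C$, and hence the polytope $Z$, has exactly two facets. So $Z$ is a segment, $n=3$ and $\pi=\{\A\}$. Up to positive scaling and added constants, the endpoints of $Z$ are $\one_S$ and $\one_T$, where $S$ is a block of $\pi_1$ and $T$ is a block of $\pi_2$. The four sets in (II) are the pieces $B_{ij}$.
\end{proof}

Suppose now that $D$ is not submodular, and fix $m\ge1$. We show that $N(D)\ge m$. Take $y$ and $C$ from Lemma~\ref{lem:cone}.

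\medskip\noindent\textbf{Step 1: coordinates on $C$.}
In case (I), normalize $z$ so that its smallest entry is $z_l=0$ and its largest is $z_h=1$, and choose $j$ with $0<z_j<1$. Put $v=z$, $w=z-\one$ and $\zeta(r)=0$.

In case (II), choose $h\in S\cap T$, $j\in S\setminus T$, $k\in T\setminus S$ and $l\notin S\cup T$. Put $v=\one_S$, $w=\one_T-\one$ and $\zeta(r)=r_k-1/2$.

In both cases $v,w\in C$ and $v_j>0>w_j$. Let $\alpha=D(v)>0$, $\beta=D(w)>0$, $\xi(r)=r_h-1/2$ and $\tilde\xi(r)=1/2-r_l$. On $C$, the function $D$ equals $\alpha(r_h-r_l)$ in case (I), where $\alpha=\beta$. It equals $\alpha(r_h-r_k)+\beta(r_k-r_l)$ in case (II). Thus, in both cases,
\begin{equation}\label{eq:coordinates}
D=\alpha\xi+\beta\tilde\xi+(\beta-\alpha)\zeta\quad\text{on }C .
\end{equation}
Moreover, a point of $C$ is determined by $(\xi,\tilde\xi,\zeta)$.

\medskip\noindent\textbf{Step 2: an oscillating sequence.}
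For $i=0,\dots,m$, let
\[
x_i=\frac{\omega(3i+2+(-1)^i)}{v_j},\qquad \tilde x_i=\frac{\omega(3i+2)}{|w_j|},\qquad r^i=\tfrac12\one+x_iv+\tilde x_iw,
\]
where $\omega>0$ is so small that every $r^i$ lies in $(0,1)^K$. Then $r^i\in C$, its coordinates $(\xi,\tilde\xi,\zeta)$ are $(x_i,\tilde x_i,0)$, and $r^i_j=1/2+(-1)^i\omega$. Both $x_i$ and $\tilde x_i$ increase strictly with $i$, and so does $\delta_i=D(r^i)=\alpha x_i+\beta\tilde x_i$.

Choose continuous, strictly decreasing functions $\psi,\tilde\psi:\R\to\R$ with $\psi(x_i)=\tilde\psi(\tilde x_i)=-i$. Define
\[
\Psi(r)=\alpha\int_0^{\xi(r)}\psi+\beta\int_0^{\tilde\xi(r)}\tilde\psi-M|\zeta(r)|,\qquad M=m|\beta-\alpha|+1 .
\]
This is a sum of concave functions of single coordinates of $r$. If $r\in C$ and $D(r)=\delta_i$, then concavity and \eqref{eq:coordinates} give
\[
\Psi(r)-\Psi(r^i)\le-i\big[\alpha(\xi-x_i)+\beta(\tilde\xi-\tilde x_i)\big]-M|\zeta|=i(\beta-\alpha)\zeta-M|\zeta|\le-|\zeta| .
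\]
The first inequality is strict unless $\xi=x_i$ and $\tilde\xi=\tilde x_i$. So $r^i$ is the unique maximizer of $\Psi$ on $\{r\in C:D(r)=\delta_i\}$.

\medskip\noindent\textbf{Step 3: a population that follows the sequence.}
For $\varepsilon>0$, let
\[
H_\varepsilon(r)=y\cdot r+\varepsilon\Psi(r)-\varepsilon^2\|r\|_2^2 .
\]
This is a sum of strictly concave functions of single coordinates. By \eqref{eq:realize} and Lemma~\ref{lem:np}, there is a regular population whose optimal rate vector at each tolerance $\delta_i$ is the maximizer $r^{i,\varepsilon}$ of $H_\varepsilon$ on $\{r\in[0,1]^K:D(r)\le\delta_i\}$.

We claim that $r^{i,\varepsilon}\to r^i$ as $\varepsilon\to0$. We have $H_\varepsilon(r^{i,\varepsilon})\ge H_\varepsilon(r^i)$ and $y\cdot r^{i,\varepsilon}\le\delta_i=y\cdot r^i$. Hence
\[
\Psi(r^{i,\varepsilon})-\varepsilon\|r^{i,\varepsilon}\|_2^2\ge\Psi(r^i)-\varepsilon\|r^i\|_2^2 .
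\]
Any limit point $r$ therefore satisfies $\delta_i\le y\cdot r\le D(r)\le\delta_i$ and $\Psi(r)\ge\Psi(r^i)$. The first relation gives $r\in C$ and $D(r)=\delta_i$, so $r=r^i$ by Step 2. The claim follows by compactness.

Choose $\varepsilon$ so that $|r^{i,\varepsilon}_j-r^i_j|<\omega/2$ for all $i$. Members of group $j$ with $|U-1/2|<\omega/2$ are then accepted at tolerance $\delta_i$ exactly when $i$ is even. They have probability $p_j\omega>0$, so $N(D)\ge m$. This completes the proof of part (1).

\subsection{Proof of part (3)}

\begin{lemma}\label{lem:transfer}
Let $D=L_F$ be a submodular disparity measure, $\gamma\in\R^K$ and $\mu_0>\dots>\mu_m\ge0$. Suppose that $\sum_{a\in S}\gamma_a-\mu_iF(S)$ has a unique maximizer $S_i$ for each $i$, and that some group $j$ lies in exactly one of $S_{i-1},S_i$ for each $i\ge1$. Then $N(D)\ge m$.
\end{lemma}

\begin{proof}
Take the population \eqref{eq:realize} with $g_a(u)=\kappa(\gamma_a+1/2-u)$ for small $\kappa>0$, and let $\delta_i=d^+(\kappa\mu_i)$. By \eqref{eq:identity} with $\lambda=\kappa\mu_i$, the classifier $I(A\in S^+_{\kappa\mu_i}(U))$ is optimal at tolerance $\delta_i$. For all $u$ near $1/2$, we have $S^+_{\kappa\mu_i}(u)=S_i$. So the decisions alternate for the members of group $j$ with such ranks. The $\delta_i$ are non-decreasing, and consecutive ones differ because the optimal classifier is unique.
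\end{proof}

A positive multiple of the largest pairwise gap has $N(D)\le1$ by the upper bound in part (2). Conversely, let $K\ge3$ and $N(D)\le1$. By part (1), $D=L_F$. It remains to show that $F$ is constant on the nonempty proper subsets of $\A$.

Any two such sets are joined by a sequence of such sets in which each step adds or removes one element. Indeed, every such set can be reduced to a singleton, and $\{a\}$ is joined to $\{b\}$ through $\{a,b\}\ne\A$. So if $F$ is not constant on them, there are $S\ne\emptyset$ and $j\notin S$ with $S\cup\{j\}\ne\A$ and
\[
\Delta=F(S\cup\{j\})-F(S)\ne0 .
\]
Set $\gamma_j=\Delta/2$. Choose $\gamma_a>\max F$ for $a\in S$, and $\gamma_a<-\max F$ for $a\notin S\cup\{j\}$. Both index sets are nonempty, so we can also arrange that $\sum_a\gamma_a$ has the sign of $\Delta$.

Consider the maximizers of $T\mapsto\sum_{a\in T}\gamma_a-\mu F(T)$. For $\mu\in\{0,1\}$, the only candidates are $S$ and $S\cup\{j\}$, and adding $j$ changes the objective by $\Delta(1/2-\mu)$. For large $\mu$, the unique maximizer is $\A$ if $\Delta>0$ and $\emptyset$ if $\Delta<0$. Thus the membership of $j$ alternates as $\mu$ takes a large value, then $1$, then $0$. Lemma~\ref{lem:transfer} gives $N(D)\ge2$, a contradiction.

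\subsection{The lower bound in part (2)}

We use a doubling construction, as is usual for parametric cuts \cite{Car83}. Call a quadratic polynomial in binary variables \emph{admissible} if every product of two distinct variables has a nonpositive coefficient. We claim that for every $n\ge0$ there are an admissible $E$ on $\{0,1\}^{2n+1}$, a vector $\gamma$, and $2^{n+1}$ numbers $0<t_1<t_2<\cdots$ such that each $E(x)-t_i\gamma\cdot x$ has a unique minimizer, and the first coordinates of these minimizers are $0,1,\dots,0,1$.

For $n=0$, take $E(x)=x_1$, $\gamma=1$, $t_1=1/2$ and $t_2=2$. For the inductive step, let $\tau>\max_it_i$, and let $\gamma^+,\gamma^-\ge0$ be the positive and negative parts of $\gamma$. Add two variables $s,s'$, and put
\[
\widetilde E(x,s,s')=E(x)+\tau(1-s)\,\gamma^+\!\cdot x-\tau s'\,\gamma^-\!\cdot x+M\tau(s'-s),\qquad \tilde\gamma=(\gamma,-M,M).
\]
Then $\widetilde E$ is admissible. In $\widetilde E-t\,\tilde\gamma\cdot(x,s,s')$, the constant $M$ appears only in the term $M(\tau-t)(s'-s)$. For large $M$, this forces $(s,s')=(1,0)$ at each $t=t_i$, and $(s,s')=(0,1)$ at each $t=\tau+t_i$. In both cases, what remains is $E(x)-t_i\gamma\cdot x$ plus a constant. So the old sequence of minimizers occurs twice, and the claim follows.

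Take $n=\lfloor(K-3)/2\rfloor$. If $K$ is even, add one variable with coefficient $1$ in $E$ and $0$ in $\gamma$, so that there are $K-2$ variables. Treat them as groups, and add two groups $\top$ and $\bot$. For binary variables and $c,\ell\in\R$, with $\ell^\pm$ the positive and negative parts of $\ell$,
\[
-c\,x_ax_b=\tfrac c2\big(|x_a-x_b|-x_a-x_b\big),\qquad
\ell x_a=(\ell^++1)|x_a-0|+(\ell^-+1)|x_a-1|-(\ell^-+1).
\]
Apply the first identity to each product in $E$. Then apply the second to the linear term of every variable, including those with $\ell=0$. This gives nonnegative weights on a connected graph whose function $F$ satisfies
\[
F(\{\top\}\cup\{a:x_a=1\})=E(x)+\text{constant}.
\]
Choose $\gamma_\top=-\gamma_\bot>\max F/t_1$. At $\mu=1/t_i$, every maximizer of $\sum_{a\in S}\gamma_a-\mu F(S)$ contains $\top$ and omits $\bot$, so it corresponds to the minimizer of $E(x)-t_i\gamma\cdot x$. Lemma~\ref{lem:transfer} gives $N(D)\ge2^{n+1}-1$. This completes the proof of Theorem~\ref{thm:converse}. \qed

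\section{Measures Centered at the Overall Acceptance Rate}\label{app:mean}

For $K\ge3$, neither measure in \eqref{eq:mean} is submodular. On any chamber, $r_{\sigma(2)}-\bar r$ takes both signs, so its absolute value is not affine there. A sum of convex functions is affine only if every term is. Hence $D_1$ is not linear on the chamber. Next, on a chamber,
\[
2D_\infty(r)=r_{\sigma(1)}-r_{\sigma(K)}+|r_{\sigma(1)}+r_{\sigma(K)}-2\bar r| .
\]
Choose $\sigma$ with $p_{\sigma(1)},p_{\sigma(K)}<1/2$. The expression inside the absolute value is positive at $\one_{\{\sigma(1)\}}$ and negative at $\one_{\A\setminus\{\sigma(K)\}}$. Both points lie in the closure of the chamber, so $D_\infty$ is not linear on it. Theorem~\ref{thm:converse} gives $N(D_1)=N(D_\infty)=\infty$.

Although these measures have no rank-wise rule with one scalar, two scalars suffice. Set $F_\nu(\emptyset)=F_\nu(\A)=0$. For the other sets, with $\#S$ the cardinality of $S$, define
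\[
\begin{array}{lll}
\text{for }D_1: & F_\nu(S)=\min\{\#S+\nu p(S),\ K-\#S-\nu(1-p(S))\}, & \nu\in\mathcal I=[-K,K];\\[2pt]
\text{for }D_\infty: & F_\nu(S)=\nu(1-p(S))+(1-\nu)p(S), & \nu\in\mathcal I=[0,1].
\end{array}
\]
At $\delta=0$ all disparity measures impose the same constraint, so we take $\delta>0$.

\begin{proposition}\label{prop:mean}
Let $D\in\{D_1,D_\infty\}$ and $\delta>0$. For every population, the function
\[
W(\lambda,\nu)=\lambda\delta+\int_0^1\max_S\Big\{\sum_{a\in S}g_a(u)-\lambda F_\nu(S)\Big\}du
\]
has a minimizer $(\lambda,\nu)$ on $[0,\infty)\times\mathcal I$, and the optimal risk is $P(Y=1)-W(\lambda,\nu)$. A classifier with rates $r$ is optimal if and only if it is a group-wise thresholding rule, $\{a:r_a>u\}$ attains the inner maximum for almost every $u$, $D(r)\le\delta$, and $\lambda(\delta-L_{F_\nu}(r))=0$. For a regular population, it accepts exactly when $A$ belongs to the smallest maximizing set at rank $U$.
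\end{proposition}

\begin{proof}
For $D_1$ and $D_\infty$ respectively, let
\[
L_\nu(r)=\min_{c\in\R}\Big\{\sum_a|r_a-c|+\nu(\bar r-c)\Big\},\qquad
L_\nu(r)=\nu(\max_ar_a-\bar r)+(1-\nu)(\bar r-\min_ar_a).
\]
Both functions are convex in $r$ and concave in $\nu$. In the first, the slope in $c$ is $2k-K-\nu$ when $k$ entries of $r$ lie below $c$. So the minimum is attained at an order statistic whose index depends only on $\nu$. Thus both functions are jointly continuous and linear in $r$ on every chamber. Evaluating at $\one_S$ shows that $L_\nu=L_{F_\nu}$, and hence $F_\nu$ is submodular.

We also have $D=\max_{\nu\in\mathcal I}L_\nu$. This is immediate for $D_\infty$. For $D_1$, the choice $c=\bar r$ gives $L_\nu\le D_1$, with equality when $\nu$ is a subgradient of $c\mapsto\sum_a|r_a-c|$ at $\bar r$.

Identity \eqref{eq:identity}, applied to $F_\nu$, now shows that every classifier with $D(r(f))\le\delta$ has $R(f)\ge P(Y=1)-W(\lambda,\nu)$ for all $(\lambda,\nu)$. Equality holds exactly under the stated conditions. It remains to show that the bound is attained. Constant vectors satisfy the constraint strictly, so Lagrange duality \cite[Section 28]{Roc70} gives $\lambda\ge0$ with
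\[
\max_{D(r)\le\delta}G(r)=\lambda\delta+\max_r\min_{\nu\in\mathcal I}\{G(r)-\lambda L_\nu(r)\},
\]
where $r$ ranges over $[0,1]^K$. The function in braces is continuous, concave in $r$ and convex in $\nu$, and both domains are compact and convex. By the minimax theorem and Lemma~\ref{lem:level}, the right side equals $\min_\nu W(\lambda,\nu)$. So the bound is attained. The last claim follows from Lemma~\ref{lem:level} and the strict concavity of $G$.
\end{proof}

\section{Cost-Sensitive Risk and Other Group Fairness Measures}\label{app:other}

For $c\in(0,1)$, let $R_c(f)=cP(\widehat Y_f=1,Y=0)+(1-c)P(\widehat Y_f=0,Y=1)$. Assume that $p_{Y,a}=P_a(Y=1)\in(0,1)$. Demographic parity, equality of opportunity and predictive equality compare the rates $r_a(f)=\E_a[f\,w_a(\eta_a)]$, where $w_a(t)$ is, respectively,
\[
1,\qquad t/p_{Y,a},\qquad (1-t)/(1-p_{Y,a}).
\]
Define $Q_a$, $U$ and $f_r$ using the probability measure $d\widetilde P_a=w_a(\eta_a)\,dP_a$ in place of $P_a$, and let
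\[
g_a(u)=s_a(Q_a(u)),\qquad s_a(t)=\frac{p_a(t-c)}{w_a(t)} .
\]
On $\{w_a(\eta_a)=0\}$, we require $f_r$, and every group-wise thresholding rule, to equal $I(\eta_a>c)$.

\begin{proposition}
With these definitions, Theorem~\ref{thm:main} holds for $R_c$ and each of the three rates, with $P(Y=1)$ in part (3) replaced by $R_c(f_0)$, where $f_0$ is $f_r$ at $r=0$.
\end{proposition}

\begin{proof}
Each $s_a$ is strictly increasing where $w_a>0$, and $\int|s_a(\eta_a)|\,d\widetilde P_a\le p_a$. So each $g_a$ is non-increasing and integrable. For any two classifiers,
\[
R_c(f)-R_c(\tilde f)=\sum_a\int(\tilde f-f)\,s_a(\eta_a)\,d\widetilde P_a+\sum_ap_a\E_a\big[(\tilde f-f)(\eta_a-c)I(w_a(\eta_a)=0)\big].
\]
This gives $R_c(f_r)=R_c(f_0)-G(r)$. If $\tilde f$ is a thresholding rule, the second sum is nonnegative, and it vanishes only if $f=\tilde f$ almost surely on $\{w_a(\eta_a)=0\}$. If the two classifiers also have equal rates, groups with rate $0$ or $1$ contribute nothing to the first sum. For the other groups we subtract $s_a(T_a)$ from $s_a(\eta_a)$, as in Lemma~\ref{lem:np}. The first statement of that lemma follows, with the new constant.

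The rest of the proof of Theorem~\ref{thm:main} uses a bound on the gains only to show that $d^+$ is eventually zero. For the first two rates, $g_a\le p_a$, and the argument is unchanged. For the third, $g_a\ge-p_a$, and we compare $S$ with $\A$ instead of $\emptyset$.
\end{proof}

\end{document}
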